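# A Short Proof of the $H^1$ Error Bound for Convolutional Emulators in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based samplers for Bayesian inverse problems can be run on a neural network emulator, provided that it reproduces both the potential and its gradient. Lan, Li and Shahbaba stated that a ReLU convolutional neural network (CNN) of depth $K$ can do so with $H^1$ error $O(\sqrt{\log K}\,K^{-1/2-1/(2d)})$ in dimension $d$. We give a short, self-contained proof. The forward map is written as the mean of a random neuron, the neuron is rounded to a finite set, and only the rounding error is sampled. One pointwise variance computation then controls values and gradients together. The argument removes the logarithm, gives an explicit constant, and needs one channel for all outputs. An example shows that the constant must depend on the noise level and on the size of the forward map.

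## 1. Introduction

Bayesian uncertainty quantification (UQ) for an inverse problem requires many evaluations of an expensive forward map. The calibrate-emulate-sample scheme [2] replaces this map by a cheap emulator. Lan, Li and Shahbaba [4] use a CNN as the emulator and differentiate it to drive Langevin and Hamiltonian samplers. Their main theorem [4, Theorem 3.1] supports this practice by bounding the $H^1$ error of the emulated potential.

The proof in [4] rests on three outside results. A theorem of Klusowski and Barron [3] supplies a shallow ReLU network that approximates function values; it is proved by stratified sampling, symmetrization and Dudley's entropy integral. A construction of Zhou [9] turns this network into a CNN. A theorem of Makovoz [5] on Heaviside networks, proved by another stratified sampling, is invoked for the derivatives. This last step leaves a gap: Makovoz's theorem produces *some* good Heaviside network, which need not be the derivative of the ReLU network already chosen.

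The gap can be closed with known tools, and the exponent is not new for shallow networks. Siegel [7] obtains it even in $W^{1,\infty}$, using geometric discrepancy and Haussler's packing lemma. The shortest route that we know of in the literature is to apply Makovoz's stratification, or the theory of smoothly parameterized dictionaries of Siegel and Xu [8], directly in $H^1$. Besides the general approximation theorem, that route needs the $H^1$ distance between nearby neurons, and hence a volume estimate for the region between two hyperplanes.

Here we use independent, identically distributed samples and work at one point $u$ at a time. Two nearby neurons have nearby gradients at $u$ unless exactly one of them is active there. In the Fourier representation of the forward map the threshold is uniformly distributed, so the probability of this exception is bounded by the length of a short interval. Thus this paper:

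1. proves the theorem without strata, sample allocation, empirical process theory or estimates on the geometry of the domain;
2. controls all outputs and all their derivatives with one sample and one variance bound;
3. removes the factor $\sqrt{\log K}$ and makes the constant explicit.

We borrow several ideas and prove each in the form needed. The integral representation is a variant of the one in [3], where it is also remarked that the threshold may be drawn uniformly. Approximation by an empirical mean is due to Maurey [6] and was applied to neural networks by Barron [1]. Sampling only a remainder is the control variate device of Monte Carlo integration, and our rounding is the lowest-order form of the interpolation in [8]. The passage to a CNN is Zhou's construction [9], slightly adapted to vector outputs.

Section 2 fixes the setting, and Section 3 states the theorem. Section 4 illustrates what the constant must depend on, and Section 5 concludes. The complete proof is in Appendix A.

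## 2. Bayesian UQ with an Emulated Forward Map

Let $Q=[-1,1]^d$ and $x_+=\max(x,0)$. We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the Lebesgue measure of a set. For a Lipschitz map $f$ on $Q$ and a measurable set $\Omega\subset Q$, put
$$
\|f\|_{H^1(\Omega)}^2=\int_\Omega\big(|f|^2+|Df|^2\big)\,du .
$$

### 2.1. Inverse Problem – Forward Map and Potential

The data $y\in\mathbb R^m$ are an observation of $\mathcal G(u)$, where $\mathcal G:\mathbb R^d\to\mathbb R^m$, under Gaussian noise with positive definite covariance $\Gamma$. Let $\langle p,q\rangle_\Gamma=p^{\mathsf T}\Gamma^{-1}q$. The forward map and an emulator $\mathcal G^e$ have the potentials
$$
\Phi(u)=\tfrac12\|y-\mathcal G(u)\|_\Gamma^2,\qquad \Phi^e(u)=\tfrac12\|y-\mathcal G^e(u)\|_\Gamma^2 .
$$
Regularity is measured through the unitary Fourier transform by
$$
v_{\mathcal G,2}=\max_{1\le j\le m}\int_{\mathbb R^d}\|\omega\|_1^2\,|\widehat{\mathcal G}_j(\omega)|\,d\omega .
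$$
Suppose that each $\mathcal G_j\in L^2(\mathbb R^d)$ and $v_{\mathcal G,2}<\infty$. Then $\widehat{\mathcal G}$ is locally integrable, so $(1+\|\omega\|_1)^2|\widehat{\mathcal G}|$ is integrable. We identify $\mathcal G$ with the $C^2$ function given by Fourier inversion.

### 2.2. Emulator – Single-Channel CNN

We use the networks of [9], on which the proof in [4] is based. Identify a vector $x\in\mathbb R^p$ with the polynomial $\sum_{i=1}^p x_iz^{i-1}$. A filter is a real polynomial $w$ of degree at most $s$. The zero-padded convolution $w*x\in\mathbb R^{p+s}$ is the product of the two polynomials. A CNN of depth $K$ is
$$
h_0=u,\qquad h_k=(w_k*h_{k-1}+b_k)_+\in\mathbb R^{d+ks}\quad(1\le k\le K),\qquad \mathcal G^e(u)=Ah_K+b. \tag{2.1}
$$
It has one channel, no pooling and no fully connected hidden layer.

## 3. Error Bound for CNN Emulation

**Theorem 3.1.** *Let $2\le s\le d$ and let $\Omega\subset Q$ be measurable. Suppose that $\mathcal G_j\in L^2(\mathbb R^d)$ for $1\le j\le m$ and that $v_{\mathcal G,2}<\infty$. For every integer $K\ge 2d/(s-1)$ there is a CNN $\mathcal G^e$ of the form (2.1) such that*
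$$
\|\mathcal G-\mathcal G^e\|_{H^1(\Omega)}\le 48\,m\,v_{\mathcal G,2}\,K^{-\frac12-\frac1{2d}}, \tag{3.1}
$$
$$
\|\Phi-\Phi^e\|_{H^1(\Omega)}\le 48\,m\,L\,v_{\mathcal G,2}\,K^{-\frac12-\frac1{2d}}, \tag{3.2}
$$
*where, with $\|\Gamma^{-1}\|$ the operator norm,*
$$
L=\|\Gamma^{-1}\|\Big(\max_Q\big(|\mathcal G-y|+|D\mathcal G|\big)+8m\,v_{\mathcal G,2}\Big).
$$

The proof is given in Appendix A.

**Remark 1.** The hypotheses of [4, Theorem 3.1] imply ours, because $H^r(\mathbb R^d)\subset L^2(\mathbb R^d)$. Also $K\ge3$, so $\log K>1$. Hence (3.2) gives the bound stated there,
$$
\|\Phi-\Phi^e\|_{H^1(\Omega)}\le c\,v_{\mathcal G,2}\sqrt{\log K}\,K^{-\frac12-\frac1{2d}}, \tag{3.3}
$$
over the same range of depths, with $c=48mL$. In [4] the constant $c$ is called absolute, although the proof there also absorbs factors involving $\Gamma$, $y$ and $\mathcal G$. Section 4 shows that, for networks of a given size, $c$ cannot be independent of the inverse problem.

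**Remark 2.** The general description of CNNs in [4] leaves the number of channels free. If that freedom is used, (3.3) holds literally with $c=1$. Indeed, Steps 1–4 of the proof apply to any $N$, and the error tends to zero as $N\to\infty$. Step 5 with $n=1$ computes each neuron in a channel of its own, and the output layer adds the channels.

**Remark 3.** With the Fourier normalization of [3], namely $\mathcal G(u)=\int e^{i\omega\cdot u}\widehat{\mathcal G}(\omega)\,d\omega$, the same proof gives the theorem with $96\sqrt{d|\Omega|}$ in place of $48$; see (A.6).

## 4. Illustration: Dependence of the Constant on the Problem

Fix $d$, $s$ and $K$, and take $m=1$, $y=0$ and $\Omega=Q$. Let $\mathcal G=\lambda g$, where $\lambda>0$ and $g\in C_c^\infty(\mathbb R^d)$ equals $u_1^2$ on $Q$. Then $\Phi=\lambda^2u_1^4/(2\Gamma)$ on $Q$.

Along a line, each ReLU unit adds at most one breakpoint to each affine piece of the previous layer. So on every line parallel to the $u_1$ axis, a network (2.1) has at most $P=\prod_{k=1}^K(1+d+ks)$ affine pieces. On each such line through $Q$, the function $\Phi^e$ is therefore a polynomial of degree at most two on some subinterval of $[-1,1]$ of length $2/P$.

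On an interval of this length, the $L^2$ distance from $u_1^4$ to the polynomials of degree at most three is positive. It does not depend on the position of the interval, since a translation changes $u_1^4$ by a cubic. Integrating over the other coordinates gives
$$
\|\Phi-\Phi^e\|_{L^2(Q)}\ge c_0\,\lambda^2/\Gamma
$$
for every network (2.1), with $c_0=c_0(d,s,K)>0$.

Since $v_{\mathcal G,2}=\lambda v_{g,2}$, the constant in (3.3) must be at least a multiple of $\lambda/\Gamma$. In this example our factor $L$ is exactly proportional to $\lambda/\Gamma$.

## 5. Conclusion

The $H^1$ bound for CNN emulators follows from Taylor's formula, a packing count, the variance of a sample mean and the factorization of real polynomials. The key estimate (A.4) holds at almost every point. It can therefore also be integrated against any probability density on $Q$, such as that of the posterior conditioned on $Q$. As in [4], the theorem asserts the existence of a good emulator and does not say whether training will find it.

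## Appendix A. Proof of Theorem 3.1

Put
$$
N=\Big\lfloor\frac{(s-1)K}{2d}\Big\rfloor\ge1,\qquad
V=(2\pi)^{-d/2}\int_{\mathbb R^d}\|\omega\|_1^2\,|\widehat{\mathcal G}(\omega)|\,d\omega\le(2\pi)^{-d/2}\,m\,v_{\mathcal G,2}.
$$
If $V=0$, then $\mathcal G=0$ and we take $\mathcal G^e=0$. So assume $V>0$.

**Step 1: Reduction to the forward map.** Write $R=\mathcal G-y$ and $\Delta=\mathcal G^e-\mathcal G$. Almost everywhere on $Q$,
$$
\Phi^e-\Phi=\langle R+\tfrac12\Delta,\Delta\rangle_\Gamma,\qquad
D(\Phi^e-\Phi)=\langle R+\Delta,D\Delta\rangle_\Gamma+\langle D\mathcal G,\Delta\rangle_\Gamma .
$$
If $|\Delta|\le8V$ on $Q$, the Cauchy–Schwarz and triangle inequalities give $\|\Phi-\Phi^e\|_{H^1(\Omega)}\le L\|\Delta\|_{H^1(\Omega)}$. It is therefore enough to find a CNN that satisfies (3.1) and $|\Delta|\le 8V$ on $Q$.

**Step 2: The forward map as the mean of a neuron.** Let $\Theta=\{(a,t)\in\mathbb R^d\times\mathbb R:\|a\|_1=1,\ |t|\le1\}$. For $\theta=(a,t)\in\Theta$, let $\sigma_\theta(u)=(a\cdot u-t)_+$. On $Q$ we have $|a\cdot u|\le1$ and $0\le\sigma_\theta\le2$.

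For $\rho>0$ and $|x|\le1$, Taylor's formula at $-1$ reads
$$
e^{i\rho x}=e^{-i\rho}\big(1+i\rho(x+1)\big)-\rho^2\int_{-1}^1(x-t)_+\,e^{i\rho t}\,dt .
$$
Take $\rho=\|\omega\|_1$, $a=\omega/\rho$ and $x=a\cdot u$. Multiply by $(2\pi)^{-d/2}\widehat{\mathcal G}(\omega)$, integrate in $\omega$ and take real parts. All integrals converge absolutely, and we obtain
$$
\mathcal G(u)=\ell(u)+\mathbb E[\beta\,\sigma_\theta(u)],\qquad u\in Q, \tag{A.1}
$$
with $\ell$ affine. Here $\omega$ has density $(2\pi)^{-d/2}\rho^2|\widehat{\mathcal G}(\omega)|/V$, the threshold $t$ is **uniform on $[-1,1]$ and independent of $\omega$**, and
$$
\theta=(a,t),\qquad \beta=-2V\,\frac{\operatorname{Re}\big(e^{i\rho t}\widehat{\mathcal G}(\omega)\big)}{|\widehat{\mathcal G}(\omega)|}\in\mathbb R^m,\qquad|\beta|\le2V .
$$

**Step 3: Rounding.** The set $\Theta$ lies in the unit sphere of the norm $\max(\|a\|_1,|t|)$ on $\mathbb R^{d+1}$. Let $\delta=\min(2,12N^{-1/d})$. Let $S\subset\Theta$ be a maximal set that contains $\theta_0=((1,0,\dots,0),-1)$ and has pairwise distances greater than $\delta$.

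Then $\#S\le N$. Indeed, if $\delta=2$, then $S=\{\theta_0\}$. Otherwise, the balls of radius $\delta/2$ about the points of $S$ are disjoint and lie between the spheres of radii $1\pm\delta/2$. Comparing volumes, and using $2(d+1)\le3^d$ for $d\ge2$, gives
$$
\#S\le(2/\delta+1)^{d+1}-(2/\delta-1)^{d+1}\le2(d+1)(4/\delta)^d\le(12/\delta)^d=N .
$$

By maximality, every $\theta\in\Theta$ is within $\delta$ of a point of $S$. Let $\theta'=(a',t')$ be the first such point in a fixed ordering, and put $X=\beta(\sigma_\theta-\sigma_{\theta'})$. By (A.1), $\mathcal G=\ell+\mathbb E[\beta\sigma_{\theta'}]+\mathbb EX$ on $Q$. The middle term is already a finite network, so we sample only the last. With independent copies $X_1,\dots,X_N$ of $X$, define on $Q$
$$
\mathcal G^e=\ell+\sum_{\tau\in S}\mathbb E\big[\beta\,\mathbf 1_{\{\theta'=\tau\}}\big]\,\sigma_\tau+\frac1N\sum_{k=1}^NX_k,
\qquad\text{so that}\qquad
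\Delta=\frac1N\sum_{k=1}^N(X_k-\mathbb EX). \tag{A.2}
$$
Since $|X|\le4V$, we always have $|\Delta|\le8V$. Since $\sigma_{\theta_0}(u)=u_1+1$ is affine on $Q$, the map $\mathcal G^e$ is an affine map plus at most $2N-1$ neurons with coefficients in $\mathbb R^m$.

**Step 4: The variance at a point.** Fix $u$ in the interior of $Q$, off the finitely many hyperplanes on which the neurons of $S$ are not differentiable. Almost surely $t\ne a\cdot u$, so $X$ is differentiable at $u$. As $X$ is $4V$-Lipschitz, dominated convergence gives $D\,\mathbb EX(u)=\mathbb E\,DX(u)$.

The numbers $a\cdot u-t$ and $a'\cdot u-t'$ differ by at most $2\delta$, and hence so do $\sigma_\theta(u)$ and $\sigma_{\theta'}(u)$. For the gradients of the two neurons there are two cases.

- If the two numbers have the same sign, the gradients differ by at most $|a-a'|\le\delta$.
- If they have opposite signs, the gradients differ by $|a|$ or $|a'|$, which is at most $1$. This case forces $|t-a\cdot u|\le2\delta$. It has probability at most $2\delta$, because $t$ is uniform on $[-1,1]$ and independent of $a$.

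Since $\delta\le2$, it follows that
$$
\mathbb E\big(|X(u)|^2+|DX(u)|^2\big)\le4V^2(4\delta^2+\delta^2+2\delta)\le48V^2\delta. \tag{A.3}
$$
By (A.2), the pair $(\Delta(u),D\Delta(u))$ is the average of $N$ independent centered copies of $(X(u),DX(u))$. Hence
$$
\mathbb E\big(|\Delta(u)|^2+|D\Delta(u)|^2\big)\le48V^2\delta/N\le(24V)^2N^{-1-\frac1d}. \tag{A.4}
$$
Integrate over $\Omega$. By Tonelli's theorem, some realization of the sample satisfies
$$
\|\Delta\|_{H^1(\Omega)}\le24\,V\sqrt{|\Omega|}\;N^{-\frac12-\frac1{2d}}. \tag{A.5}
$$
Fix such a realization. Because $N\ge(s-1)K/(4d)$ and $(4d)^{1/(2d)}\le2$,
$$
\|\Delta\|_{H^1(\Omega)}\le96\,V\sqrt{d|\Omega|}\;\big((s-1)K\big)^{-\frac12-\frac1{2d}}. \tag{A.6}
$$
Finally, $|\Omega|\le2^d$ gives $V\sqrt{d|\Omega|}\le m\,v_{\mathcal G,2}\sqrt{d/\pi^d}\le m\,v_{\mathcal G,2}/2$. This proves (3.1) for the map (A.2).

**Step 5: Realization as a CNN** (after [9]). Let $(a_j\cdot u-t_j)_+$, $1\le j\le n$, be the neurons of $\mathcal G^e$. Since $n\le2N-1$, we have $(n+1)d\le(s-1)K$. Store the directions in one polynomial,
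$$
W(z)=1+\sum_{j=1}^n\sum_{i=1}^d a_{j,i}\,z^{(j+1)d-i}.
$$
The first $d$ entries of $W*u$ are $u_1,\dots,u_d$, and entry $(j+1)d$ is $a_j\cdot u$.

We have $\deg W<(s-1)K\le2K\lfloor s/2\rfloor$. So $W$ is a product of $K\lfloor s/2\rfloor$ real polynomials of degree at most two, some possibly constant. Grouping them $\lfloor s/2\rfloor$ at a time gives $W=w_K\cdots w_1$ with $\deg w_k\le s$.

Put $c_0=0$. For $1\le k<K$, choose $c_k\in\mathbb R^{d+ks}$ with equal entries so large that $w_k*\dots*w_1*u+c_k\ge0$ on $Q$. Let $c_K\in\mathbb R^{d+Ks}$ have $1$ in its first $d$ entries, $-t_j$ in entry $(j+1)d$, and $0$ elsewhere. With the biases $b_k=c_k-w_k*c_{k-1}$, induction in (2.1) gives, on $Q$,
$$
h_k=w_k*\dots*w_1*u+c_k\quad(k<K),\qquad h_K=(W*u+c_K)_+ .
$$
The entries of $h_K$ thus include every $u_i+1$ and every $(a_j\cdot u-t_j)_+$. Hence $\mathcal G^e=Ah_K+b$ on $Q$ for suitable $A$ and $b$. This CNN satisfies (3.1) and $|\Delta|\le8V$ on $Q$, so Step 1 gives (3.2). $\blacksquare$
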